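\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hg}{\widehat{\gamma}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Low-Dimensional Embeddings for Gaussian Kernels\\
on Manifolds by Chord Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier Features turn the Gaussian kernel distance into a Euclidean
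distance. A theorem of Dutta and Dutta [arXiv 2026] says that, on a compact
$d$-dimensional submanifold of $\R^N$ with positive reach, roughly
$d^2\e^{-2}\log(N/\e)$ features preserve all kernel distances up to relative
error $\e$. The existing proofs use uniform estimates on tangent spaces, or
chaining. We give a short elementary proof that applies a Chernoff bound to
the pairs of a single net. Its main step is that a short chord of the manifold
can be doubled repeatedly while remaining close to a chord. The proof has
explicit constants and saves a factor of $d$ over the original count. We also
show that the original statement needs an upper bound on the ratio of reach to
bandwidth, which its proof assumes. Our theorem covers all values of this ratio.
\end{abstract}

\noindent\textbf{Keywords:} random Fourier features, kernel distance,
manifolds, reach, dimensionality reduction

\section{Introduction}

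A positive-definite kernel places data in a Hilbert space, and the distance in
that space is called the \emph{kernel distance}. For the Gaussian kernel the
space has infinite dimension, so algorithms often work instead with the
\emph{Random Fourier Features} (RFF) of \citet{RR}. \citet{CP} showed that
$O(\e^{-2}\log n)$ features preserve the Gaussian kernel distances among $n$
points up to a factor $1\pm\e$.

This is a kernel analogue of the lemma of \citet{JL}, which \citet{BW} extended
from finite sets to manifolds. \citet{DDa} made the corresponding extension for
RFF. The obstacle in both settings is the same. Moving two points to their
nearest neighbours in a net causes an additive error, and this is useless for a
relative bound when the two points are very close. The usual remedy is a
separate analysis of tangent directions. We ask whether it can be avoided.

\medskip
\noindent\textbf{Problem.} Can the preservation of all Gaussian kernel distances
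on a manifold be deduced directly from their preservation on one finite net?
\medskip

We show that it can. The only other property of the random frequencies that we
use is a crude bound on their fourth moment.

\subsection{Preliminaries and Related Work}

The Gaussian kernel of bandwidth $\sigma>0$ and its distance are given by
\[
K_\sigma(p,q)=e^{-\|p-q\|^2/(2\sigma^2)},\qquad
D_{K_\sigma}(p,q)^2=2-2K_\sigma(p,q).
\]
For independent frequencies
$\omega^1,\dots,\omega^t\sim\mathcal N(0,\sigma^{-2}I_N)$, the RFF map is
\[
\phi(p)=t^{-1/2}\bigl(\cos\langle\omega^j,p\rangle,\
\sin\langle\omega^j,p\rangle\bigr)_{j=1}^t\in\R^{2t}.
\]
Throughout, $\M\subset\R^N$ is a compact $C^2$ submanifold without boundary, of
dimension $d\ge1$. In particular $N\ge2$. Its \emph{reach} $\tau>0$ is the
largest number such that every point at distance less than $\tau$ from $\M$ has
a unique nearest point in $\M$. A \emph{chord} is a vector $q-p$ with
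$p,q\in\M$. We write $v_d$ for the volume of the unit ball of $\R^d$.

Theorem~1.1 of \citet{DDa} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
(1-2\e)\,D_{K_\sigma}(p,q)^2\le\|\phi(p)-\phi(q)\|^2
\le(1+2\e)\,D_{K_\sigma}(p,q)^2\qquad\text{for all }p,q\in\M,
\end{equation}
provided that $\e<\tau/2$ and, for a sufficiently large constant $C$,
\begin{equation}\label{eq:DD}
t\ge\frac{Cd}{\e^2}\log Q,\qquad
Q:=\frac{\vol(\M)^2\,N^{2d}}{v_d^2\,\tau^{2d}\,\e^{2d+1}\,\delta}.
\end{equation}
Their proof attaches to each pair of net points a flat of dimension at most
$2d$, built from the two tangent spaces. Near the origin, the distortion on the
flat is controlled by the uniform theorem of \citet{CP} for balls. Away from
the origin, it is controlled by concentration and Lipschitz estimates for its
gradient. A relative Lipschitz estimate then carries the bounds back to $\M$.

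A second proof appears in \citet{DDb}, for a wider class of kernels. It bounds
the covering numbers of the chord directions at all scales, divides the chords
into three ranges of length, and applies mixed-tail chaining. It gives a sharper
count, which we compare with ours below. For random linear maps, the standard
proofs also treat short chords through tangent vectors
\citep{BW,Cl,EW,Di}.

\subsection{Our Contributions}

Following \citet{DDb}, we measure the volume of $\M$ at the smaller of the reach
and the bandwidth:
\[
\rho:=\min\{\tau,\sigma\},\qquad V:=\frac{\vol(\M)}{v_d\,\rho^d}.
\]

\begin{theorem}[Preservation of all kernel distances]\label{thm:main}
Let $\sigma>0$, $\e\in(0,1]$ and $\delta\in(0,1)$. If
\begin{equation}\label{eq:count}
t\ge\frac{1200}{\e^2}\Bigl(\log V+2d\log\frac{5000N}{\e\delta}\Bigr),
\end{equation}
then \eqref{eq:goal} holds with probability at least $1-\delta$.
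\end{theorem}

The condition $\e<\tau/2$ is not needed. The count \eqref{eq:DD} follows by
arithmetic.

\begin{corollary}[The Dutta--Dutta count]\label{cor:DD}
Let $\e\in(0,1]$ and $\delta\in(0,1)$. If $\tau\le12N\sigma$, then
\eqref{eq:DD}, with an absolute constant $C$, implies \eqref{eq:goal} with
probability at least $1-\delta$. More generally, $C=1200(29+\kappa)$ suffices
whenever $\tau\le\sigma Q^\kappa$ with $\kappa\ge0$. If $\tau$ is replaced by
$\rho$ in $Q$, no restriction on $\tau$ is needed.
\end{corollary}

The restriction on $\tau$ is absent from the statement of Theorem~1.1 of
\citet{DDa}, but it is present in the proof. Their Lemmas~6.5 and~6.7 assume
$\tau\e/(12N)<\e$ at unit bandwidth, which means $\tau<12N\sigma$. Without some
such restriction the statement is false.

\begin{proposition}[Large spheres]\label{prop:sphere}
Let $\M$ be a round $d$-sphere of radius $\tau\ge\sigma$, and let $\e\le1/4$.
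If \eqref{eq:goal} holds for even one choice of frequencies, then
$t\ge\frac d4\log(\tau/\sigma)$.
\end{proposition}

For a sphere, $Q$ does not depend on the radius. So no constant $C$ makes
\eqref{eq:DD} sufficient for all spheres. At fixed $\e\le1/4$, it can be
sufficient on spheres only in the range $\tau\le\sigma Q^{O(1)}$, which
Corollary~\ref{cor:DD} covers.

\begin{remark}
For fixed $\delta$ and $\tau\le12N\sigma$, the count \eqref{eq:count} is smaller
than \eqref{eq:DD} by a factor of order $d$. The chaining proof of \citet{DDb}
gives the still smaller count $O(\e^{-2}(d+\log(\max\{e,V\}/\delta)))$, which we
do not recover. Our contribution is the simplicity of the proof.
\end{remark}

\subsection{Proof Ideas}

Fix a small length $\ell$. If a chord $\Delta=q-p$ is shorter than $\ell$,
double it until its length is between $\ell$ and $2\ell$, and call the result
$\lambda\Delta$. Two things happen. First, the exact distance and the RFF
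distance are both multiplied by $\lambda$, up to an error $O(\ell^2)$, because
the sine is nearly linear at zero. Second, the point $p+\lambda\Delta$ is still
within $O(\ell^2)$ of $\M$. Hence $\lambda\Delta$ is within $O(\ell^2)$ of a
chord of a net with mesh of order $\ell^2$. Additive errors $O(\ell^2)$ at length
$\ell$ are relative errors $O(\ell)$, so $\Delta$ has almost the same distortion
as that chord of the net. Longer chords are the case $\lambda=1$.

The use of a net, with Markov's inequality to bound a Lipschitz constant, goes
back to \citet{RR}. The geometric step is a secant version of the known fact
that a tangent space stays quadratically close to the manifold
\citep[see][]{GW}. We prove it by a short induction. We are not aware of an
earlier use of it to remove the tangent directions from an embedding proof.

\subsection{Applications}

The corollaries of \citet{DDa} on kernel $k$-means, matching and nearest
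neighbours use only \eqref{eq:goal}, so they hold with the count
\eqref{eq:count}. Their additive bound for kernel values also follows, as noted
by \citet{DDb}. Indeed, $\|\phi(p)\|=1$ and $D_{K_\sigma}^2\le2$, so
\eqref{eq:goal} with $\e/2$ in place of $\e$ gives
\[
|K_\sigma(p,q)-\langle\phi(p),\phi(q)\rangle|
=\tfrac12\bigl|D_{K_\sigma}(p,q)^2-\|\phi(p)-\phi(q)\|^2\bigr|\le\e.
\]

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and recalls two classical facts about
reach. Section~\ref{sec:local} proves two estimates for a single chord.
Section~\ref{sec:doubling} proves the doubling lemma and Theorem~\ref{thm:main}.
Section~\ref{sec:compare} proves Corollary~\ref{cor:DD} and
Proposition~\ref{prop:sphere}. Appendix~\ref{app:volume} reproves the classical
volume bound for completeness.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Kernel Distances as $L^2$ Norms}

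Replacing $\M$ by $\M/\sigma$ and $\omega^j$ by $\sigma\omega^j$ changes neither
\eqref{eq:goal} nor $V$. We therefore take $\sigma=1$ until the end of
Section~\ref{sec:doubling}.

Let $f(a):=2\sin(a/2)$, so that $f(a)^2=2-2\cos a$. For a probability measure
$\mu$ on $\R^N$, put
\[
D_\mu(\Delta):=\Bigl(\int f(\langle\omega,\Delta\rangle)^2\,d\mu(\omega)\Bigr)^{1/2}.
\]
Let $\gamma=\mathcal N(0,I_N)$, and let $\hg$ be the empirical measure of
$\omega^1,\dots,\omega^t$. Write $D=D_\gamma$ and $\hD=D_{\hg}$. Since
$\int\cos\langle\omega,\Delta\rangle\,d\gamma=e^{-\|\Delta\|^2/2}$, these are the
two distances to be compared:
\[
D(q-p)=D_{K_1}(p,q),\qquad \hD(q-p)=\|\phi(p)-\phi(q)\|.
\]
For $u>0$ we have $1/(1-e^{-u})=1+1/(e^u-1)\le1+1/u$. Taking
$u=\|\Delta\|^2/2$ gives
\begin{equation}\label{eq:lower}
\frac1{D(\Delta)^2}\le\frac12+\frac1{\|\Delta\|^2}\qquad(\Delta\ne0).
\end{equation}

\subsection{Manifold Geometry}

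Let $T_b\M$ be the tangent space at $b$, viewed as a linear subspace of $\R^N$.

\begin{lemma}[{\citealp[Theorem~4.18]{Fe}}]\label{lem:federer}
For all $a,b\in\M$, the component of $a-b$ orthogonal to $T_b\M$ has norm at
most $\|a-b\|^2/(2\tau)$.
\end{lemma}

\begin{lemma}[Volume of balls]\label{lem:volume}
For $p\in\M$ and $0<r\le\tau$, the Euclidean ball $B_r(p)$ satisfies
$\vol(\M\cap B_r(p))\ge v_d(3r/4)^d$.
\end{lemma}

Bounds of this kind are standard \citep[Lemma~5.3]{NSW}.
Appendix~\ref{app:volume} checks this form for $C^2$ manifolds.

For $0<\eta\le\tau$, let $\Gamma_\eta\subset\M$ be a maximal set with pairwise
distances greater than $\eta$. Every point of $\M$ is within $\eta$ of
$\Gamma_\eta$. The balls of radius $\eta/2$ about its points are disjoint, so
\begin{equation}\label{eq:net}
|\Gamma_\eta|\le\frac{\vol(\M)}{v_d(3\eta/8)^d}\le V\Bigl(\frac{3\rho}{\eta}\Bigr)^d.
\end{equation}

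\section{Local Approximation of a Single Chord}\label{sec:local}

\subsection{Pointwise Concentration}

Estimates of the following kind appear in \citet{CP} and in the appendix of
\citet{DDa}. We give a direct proof.

\begin{lemma}[One chord]\label{lem:point}
For $\Delta\in\R^N$ and $0<\alpha\le1$,
\[
\mathbb P\bigl(|\hD(\Delta)-D(\Delta)|>\alpha D(\Delta)\bigr)\le2e^{-t\alpha^2/64}.
\]
\end{lemma}

\begin{proof}
We may assume $\Delta\ne0$. The quantity $\hD(\Delta)^2/D(\Delta)^2-1$ is the
average of $t$ independent copies of the centred variable
$Y=f(\|\Delta\|g)^2/D(\Delta)^2-1$, where $g\sim\mathcal N(0,1)$. By
\eqref{eq:lower} and $|f(a)|\le\min\{2,|a|\}$, we have $|Y|\le1+g^2$. Since
$e^y\le1+y+\frac12y^2e^{|y|}$, for $|s|\le1/4$ we get
\[
\E e^{sY}\le1+\frac{s^2}2\,\E\bigl[(1+g^2)^2e^{(1+g^2)/4}\bigr]
=1+\frac{s^2}2\cdot17\sqrt2\,e^{1/4}\le e^{16s^2}.
\]
Chernoff's bound with $s=\pm\alpha/32$ shows that the average exceeds $\alpha$
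in absolute value with probability at most $2e^{-t\alpha^2/64}$. Finally,
$|x-1|\le|x^2-1|$ for $x\ge0$.
\end{proof}

\subsection{Moving and Stretching a Chord}

\begin{lemma}[Deterministic comparison]\label{lem:stretch}
Suppose that $\int\|\omega\|^4\,d\mu\le L^2$ with $L\ge1$. For all
$\Delta,\Delta'\in\R^N$ and $\lambda\ge1$,
\[
|D_\mu(\Delta)-D_\mu(\Delta')|\le L\|\Delta-\Delta'\|,\qquad
|\lambda D_\mu(\Delta)-D_\mu(\lambda\Delta)|\le L\|\lambda\Delta\|^2.
\]
\end{lemma}

\begin{proof}
We have $|f'|\le1$, and $|f(a)-a|\le a^2/4$ by Taylor's theorem. Hence
\[
|f(a)-f(a')|\le|a-a'|,\qquad|\lambda f(a)-f(\lambda a)|\le(\lambda a)^2.
\]
Put $a=\langle\omega,\Delta\rangle$ and $a'=\langle\omega,\Delta'\rangle$, and
apply the triangle inequality in $L^2(\mu)$. Both $\|\omega\|$ and
$\|\omega\|^2$ have norm at most $L$ in that space.
\end{proof}

\section{Controlling Differences on a Manifold via Doubling}\label{sec:doubling}

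\subsection{A Doubled Chord Is Nearly a Chord}

\begin{lemma}[Chord doubling]\label{lem:double}
Let $p,q\in\M$ and $\Delta=q-p$. For every $\lambda\in\{1,2,4,\dots\}$,
\[
\dist(p+\lambda\Delta,\M)\le12\,\|\lambda\Delta\|^2/\tau.
\]
\end{lemma}

\begin{proof}
For $\lambda=1$ the distance is zero. Assume the bound for $\lambda$, and put
$s=\|\lambda\Delta\|$. Let $a$ and $b$ be points of $\M$ nearest to
$y=p+\lambda\Delta$ and $z=p+2\lambda\Delta$, respectively. As $p\in\M$, we have
$\|y-a\|\le s$ and $\|z-b\|\le2s$. So $\|a-b\|\le4s$ and $\|p-b\|\le4s$.

Since $z=2y-p$,
\[
z-b=2(y-a)+2(a-b)-(p-b).
\]
The left side is orthogonal to $T_b\M$, because $b$ minimizes the distance to
$z$ on a manifold without boundary. Project the identity onto
$(T_b\M)^\perp$. Use the induction hypothesis for the first term on the right,
and Lemma~\ref{lem:federer} for the other two. This gives
\[
\|z-b\|\le2\cdot\frac{12s^2}\tau+3\cdot\frac{(4s)^2}{2\tau}
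=\frac{12(2s)^2}\tau,
\]
which is the bound for $2\lambda$.
\end{proof}

\subsection{Final Result: From the Net to All Pairs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $\sigma=1$ and $\rho=\min\{\tau,1\}$. Set
\[
L=\frac{2N}{\sqrt\delta},\qquad\ell=\frac{\e\rho}{1000L},\qquad
\eta=\frac{\ell^2}\rho,\qquad\Gamma=\Gamma_\eta.
\]

\smallskip\noindent\textbf{The good event.}
We have $\int\|\omega\|^4\,d\gamma=N(N+2)\le\delta L^2/2$. So
Lemma~\ref{lem:stretch} applies to $\gamma$. By Markov's inequality it also
applies to $\hg$, except with probability at most $\delta/2$. By
Lemma~\ref{lem:point} and a union bound over unordered pairs,
\begin{equation}\label{eq:onnet}
|\hD(\Delta')-D(\Delta')|\le\tfrac\e3D(\Delta')
\qquad\text{for all }\Delta'\in\Gamma-\Gamma,
\end{equation}
except with probability at most $|\Gamma|^2e^{-t\e^2/576}$. This too is at most
$\delta/2$, since \eqref{eq:net} and \eqref{eq:count} give
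\[
\frac{2|\Gamma|^2}\delta
\le\frac{2V^2}\delta\Bigl(\frac{3(2000N)^2}{\e^2\delta}\Bigr)^{2d}
\le V^2\Bigl(\frac{5000N}{\e\delta}\Bigr)^{4d}\le e^{t\e^2/600}.
\]
Fix frequencies for which neither exception occurs.

\smallskip\noindent\textbf{An arbitrary pair.}
Let $p\ne q$ be points of $\M$, and let $\Delta=q-p$. Take the least
$\lambda\in\{1,2,4,\dots\}$ with $\|\lambda\Delta\|\ge\ell$, and put
$u=\lambda D(\Delta)$. By \eqref{eq:lower},
$u^{-2}\le\frac12+\ell^{-2}\le4\ell^{-2}$, so $\ell\le2u$. For both
$\mu=\gamma$ and $\mu=\hg$ we have
\[
\dist(p+\lambda\Delta,\M)\le48\eta,\qquad
|\lambda D_\mu(\Delta)-D_\mu(\lambda\Delta)|\le4L\eta.
\]
Indeed, if $\lambda=1$, both left sides vanish. Otherwise
$\|\lambda\Delta\|<2\ell$, and the bounds follow from Lemmas~\ref{lem:double}
and~\ref{lem:stretch}.

Thus $p$ is within $\eta$ of $\Gamma$, and $p+\lambda\Delta$ is within $49\eta$
of $\Gamma$. So some $\Delta'\in\Gamma-\Gamma$ satisfies
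$\|\lambda\Delta-\Delta'\|\le50\eta$. By the Lipschitz bound of
Lemma~\ref{lem:stretch}, for both measures,
\[
|\lambda D_\mu(\Delta)-D_\mu(\Delta')|\le54L\eta
=\frac{54\,\e\ell}{1000}\le\frac{\e u}9.
\]
In particular $D(\Delta')\le10u/9$. Together with \eqref{eq:onnet}, this yields
\[
\lambda\,|\hD(\Delta)-D(\Delta)|
\le\frac{2\e u}9+\frac\e3\cdot\frac{10u}9
\le\frac{2\e}3\,\lambda D(\Delta).
\]
Hence $\hD(\Delta)+D(\Delta)\le\frac83D(\Delta)$, and
$|\hD(\Delta)^2-D(\Delta)^2|\le\frac{16}9\e D(\Delta)^2$. This proves
\eqref{eq:goal}.
\end{proof}

\section{Comparison with the Original Statement}\label{sec:compare}

\begin{proof}[Proof of Corollary~\ref{cor:DD}]
Let $W=\vol(\M)/(v_d\tau^d)$, so that $Q=W^2N^{2d}\e^{-2d-1}\delta^{-1}$.
Lemma~\ref{lem:volume} gives $W\ge(3/4)^d$, and hence $W^2N^d\ge1$. Therefore
$Q\ge N/(\e\delta)\ge2$. It follows that $5000N/(\e\delta)\le Q^{14}$ and
$W\le\sqrt Q\le Q$. If $\tau\le\sigma Q^\kappa$, then
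$V=W(\tau/\rho)^d\le Q^{1+\kappa d}$, so
\[
\log V+2d\log\frac{5000N}{\e\delta}\le(29+\kappa)\,d\log Q,
\]
and Theorem~\ref{thm:main} applies. If $\tau\le12N\sigma$, we may take
$\kappa=5$, because $12N\le N^5\le Q^5$. For the last assertion, repeat the
computation with $V\ge W$ in place of $W$ and with $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
By volume, a maximal $\sigma$-separated subset of a $d$-ball of radius $\tau$
has $n\ge(\tau/\sigma)^d$ points. Lifting it to a hemisphere gives $n$ points of
$\M$ at mutual distances at least $\sigma$. By \eqref{eq:goal}, their images
under $\phi$ are unit vectors at mutual squared distances at least
$1-e^{-1/2}>1/4$. The balls of radius $1/4$ about the images are disjoint and
lie in a ball of radius $5/4$ in $\R^{2t}$. So $n\le5^{2t}\le e^{4t}$.
\end{proof}

\begin{remark}[The standing conventions]
We take $\e\le1$, as in the problem posed by \citet{DDa}. We take $\M$ without
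boundary, as in the net bound of \citet{NSW} that they use. Neither convention
can simply be dropped from \eqref{eq:DD}. To see this, let $\sigma=1$ and $t=1$.
Along chords shrinking to a fixed tangent direction, $\hD^2/D^2$ tends to $g^2$
with $g\sim\mathcal N(0,1)$. So \eqref{eq:goal} fails with probability at least
$\mathbb P(g^2>1+2\e)$. Yet \eqref{eq:DD} permits $t=1$, for any given $\e$ and
$\delta$, on a short enough arc of the unit circle. For large $\e$ it also
permits $t=1$ on a full circle of radius $3\e$, with $N=\lceil\e\rceil$ and
$\delta=\exp(-\e^{3/2})$. There the failure probability is at least
$e^{-(1+o(1))\e}>\delta$.
\end{remark}

\appendix
\section{Volume Bound for Manifolds of Positive Reach}\label{app:volume}

This is the classical monotonicity argument \citep[\S17]{Si}.

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Translate so that $p=0$. Let $A(r)=\vol(\M\cap B_r(0))$ and
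$S_r=\M\cap\partial B_r(0)$. For $x\in\M$, write $x=x^\top+x^\perp$ for the
tangent and normal components at $x$. Lemma~\ref{lem:federer} gives
$\|x^\perp\|\le\|x\|^2/(2\tau)$. Applied along curves through $x$, it also bounds
the second fundamental form by $\|\mathrm{II}(v,v)\|\le1/\tau$ for unit tangent
vectors $v$. So the trace $H$ of $\mathrm{II}$ has norm at most $d/\tau$, and the
$C^1$ vector field $x^\top$ satisfies
\[
\operatorname{div}_{\M}x^\top=d+\langle H,x^\perp\rangle
\ge d\Bigl(1-\frac{\|x\|^2}{2\tau^2}\Bigr).
\]
For $0<r\le\tau$ we have $x^\top\ne0$ on $S_r$, so $S_r$ is a regular level set
of the $1$-Lipschitz function $\|x\|$ on $\M$. The divergence theorem and the
coarea formula give
\[
d\Bigl(1-\frac{r^2}{2\tau^2}\Bigr)A(r)\le r\vol_{d-1}(S_r)\le rA'(r).
\]
Hence $e^{dr^2/(4\tau^2)}r^{-d}A(r)$ is nondecreasing on $(0,\tau]$. It tends to
$v_d$ as $r\to0$. Therefore $A(r)\ge e^{-d/4}v_dr^d\ge v_d(3r/4)^d$.
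\end{proof}

\end{document}
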